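\documentclass[letterpaper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\sq}[1]{\left\| #1 \right\|^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\algn}[1]{\textsf{#1}\xspace}
\newcommand{\algno}{\algn{TAMUNA}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{TAMUNA: A Short Proof of Doubly Accelerated\\
Convergence under Partial Participation}}
\author{Claude}
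\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local training, compression and partial participation all lighten the
communication load in distributed optimization. Condat, Agarsk\'y, Malinovsky
and Richt\'arik combined the three in the algorithm TAMUNA and proved that it
converges linearly, with a doubly accelerated communication complexity. Their
proof computes two variances, one for the aggregated model and one for the
update of the control variates. We show that neither has to be computed. In
each coordinate, the two updates are the orthogonal components of a single
vector, so the second moment that one adds to the Lyapunov function is removed
by the other. This gives a short proof of their convergence theorem, with the
same Lyapunov function, parameter range, rate and noise term. The only result
from the literature that it uses is a textbook inequality for smooth strongly
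convex functions.
\end{abstract}

\section{Introduction}

In federated learning, many clients train a common model by exchanging messages
with a server, and these messages account for most of the cost.
\textbf{Local Training (LT)} makes them rarer, \textbf{Communication Compression
(CC)} makes them shorter, and \textbf{Partial Participation (PP)} lets most
clients sit out any given round. The algorithm \algno of \citet{tamuna} has all
three features. Its communication complexity improves on that of gradient
descent with respect to both the condition number and the dimension.

This paper gives a simpler proof of that guarantee. The algorithm and the two
theorems are those of \cite{tamuna}; the contribution is the argument, which is
given in full in the Appendix. We first fix the setting.

\subsection{Formalism}

There are $n\geq 2$ clients, indexed by $i\in[n]\eqdef\{1,\ldots,n\}$. Client $i$
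holds a function $f_i:\R^d\to\R$ that is $\mu$-strongly convex and has an
$\LL$-Lipschitz gradient, where $0<\mu\leq\LL$. No relation between the $f_i$ is
assumed. The goal is to find
\begin{equation*}
x^\star\eqdef\operatorname*{arg\,min}_{x\in\R^d}\ \frac1n\sum_{i=1}^n f_i(x).
\end{equation*}
We set $\kappa\eqdef\LL/\mu$ and $h_i^\star\eqdef\nabla f_i(x^\star)$, so that
$\sum_i h_i^\star=0$.

Gradients are accessed through oracles $G_i(x,\xi)$, where $\xi$ is a random
sample. For every $x\in\R^d$,
\begin{equation}\label{eq:oracle}
\E\, G_i(x,\xi)=\nabla f_i(x),\qquad
\E\sq{G_i(x,\xi)-\nabla f_i(x)}\leq\sigma_i^2 .
\end{equation}
The errors of different clients may be correlated. We write
$\sigma^2\eqdef\sum_i\sigma_i^2$.

\subsection{A Model of Asymmetric Communication}

Costs are counted as in \cite{compscaff,tamuna}. If every active client uploads
at most $U$ reals in a round and the server broadcasts $D$ reals, the round costs
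$U+\alpha D$, for a given weight $\alpha\in[0,1]$. The \textbf{TotalCom}
complexity is this cost times the expected number of rounds used to reach
accuracy $\epsilon$.

\section{Related Work}

\subsection{Local Training (LT)}

\citet{proxskip} showed with \algn{ProxSkip}, called \algn{Scaffnew} in the
federated setting, that a geometrically distributed number of local steps brings
the number of rounds down to $\OO(\sqrt\kappa\log\epsilon^{-1})$. Their proof has
two stages: the communication step is handled by firm nonexpansiveness (their
Lemma~3.4), and the gradient step by contraction (their Lemma~3.5). We follow
this plan, and our Lemma~\ref{lem:step} is the counterpart of their Lemma~3.4.
\algn{RandProx} \cite{randprox} extends \algn{ProxSkip} to general unbiased dual
updates, described by their relative variance $\omega$.

\subsection{Combining LT with CC and PP}

\algn{CompressedScaffnew} \cite{compscaff} adds a permutation-based sparsifier to
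\algn{Scaffnew}, and \algno \cite{tamuna} adds PP. The later methods
\algn{LoCoDL} \cite{locodl} and \algn{BiCoLoR} \cite{bicolor} accept general
unbiased compressors; they are different algorithms, analyzed under full
participation. We know of no proof of Theorem~\ref{theo1} below other than the
one in \cite{tamuna}, and we compare with its latest version, of May 2026.

We keep four things from that proof: the Lyapunov function, the virtual iterates
of idle clients, the observation that each coordinate is sent by a uniformly
random set of clients, and the value of the mean of the dual update. Viewing an
average over a random set of nodes as an orthogonal projection is standard for
gossip algorithms \cite{boyd,loizou}. Expanding the squared dual error directly,
as we do, is also common; see for instance \cite{bicolor}.

\section{Challenges and Contributions}

\subsection{The Friction Between the Primal and Dual Updates}

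In \algn{Scaffnew}, communication moves the models and the control variates by
multiples of the same vector. This fails in \algno. Every client restarts from
the aggregated model, but a control variate changes only in the coordinates that
its owner has sent. Accordingly, \citet{tamuna} treat the two updates as separate
random estimators and find the variance of each. For the model, they import a
formula for sampling without replacement \cite{murana}. For the control variates,
they carry out a long expansion involving triples of clients, whose outcome
$\omega$ enters an argument in the style of \algn{RandProx}.

\subsection{One Identity Instead of Two Variances}

Suppose that the clients in a set $S$ of size $s$ send numbers $z_i$ with average
$m$. The model becomes $m$, and the control variates move in proportion to the
residuals $z_i-m$. By Pythagoras,
\begin{equation}\label{eq:pyth}
s\,m^2=\sum_{i\in S}z_i^2-\sum_{i\in S}(z_i-m)^2 .
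\end{equation}
Hence the squared residual enters the primal error with a minus sign and the dual
error with a plus sign. Its value is irrelevant: we only have to compare its two
coefficients, and this comparison is exactly the condition on the dual stepsize
in \cite{tamuna}. The same identity also bounds the error of the server model.
Table~\ref{tab1} lists the resulting simplifications.

\begin{table}[t]
\centering
\caption{The steps of the original proof and what replaces them.
\label{tab1}\medskip}
\small
\begin{tabular}{lll}
Step & In \cite{tamuna} & Here\\
\hline
Variance of the aggregate & formula from \cite{murana} & not needed\\
Variance of the dual update & expansion over triples of clients & not needed\\
One-step inequality & auxiliary dual iterate, relaxation by $\omega$
 & sum of two equalities\\
Error of the server model & second run of the one-step estimate
 & drop a term in \eqref{eq:P}\\
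Almost sure convergence & supermartingale theorem & geometric series\\
TotalCom complexity & three cases & one estimate\\
\hline
\end{tabular}
\end{table}

\section{The Algorithm \algno}

\algno is recalled as Algorithm~\ref{alg0}. Its parameters include a cohort size
$c$, a sparsity index $s$, with $2\leq s\leq c\leq n$, and a binary $d\times c$
template with $s$ ones in each row. In round $r$, a cohort
$\Omega^{(r)}\subset[n]$ of size $c$ is drawn uniformly, and the columns of the
template are dealt to its members in uniformly random order. This defines the
mask $\mathbf{q}^{(r)}=(q_i^{(r)})_{i\in\Omega^{(r)}}$. The compressor
$\mathcal{C}_i^{(r)}$ is the entrywise product with $q_i^{(r)}$.

Coordinate $k\in[d]$ is therefore sent by the clients in
\begin{equation*}
S_k^{(r)}\eqdef\big\{i\in\Omega^{(r)} : q_{i,k}^{(r)}=1\big\}.
\end{equation*}
This set has size $s$ and its law is invariant under relabeling of the clients,
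so it is a uniformly random $s$-subset of $[n]$. As usual, every draw uses fresh
randomness: the pairs $(\Omega^{(r)},\mathbf{q}^{(r)})$, the lengths $L^{(r)}$
and the samples $\xi^{(r,\ell)}$, for $r,\ell\geq0$, are mutually independent.

\begin{algorithm}[t]
\caption{\algno \cite{tamuna}}\label{alg0}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\gamma,\eta>0$; $\bar x^{(0)}\in\R^d$;
$h_1^{(0)},\ldots,h_n^{(0)}\in\R^d$ with zero sum
\FOR{$r=0,1,\ldots$}
\STATE draw the cohort $\Omega^{(r)}$, the mask $\mathbf{q}^{(r)}$ and the length
$L^{(r)}\geq1$
\STATE each $i\in\Omega^{(r)}$ starts from $x_i^{(r,0)}\eqdef\bar x^{(r)}$ and
computes, for $\ell=0,\ldots,L^{(r)}-1$,
\[
x_i^{(r,\ell+1)}\eqdef x_i^{(r,\ell)}
-\gamma\, G_i\big(x_i^{(r,\ell)},\xi^{(r,\ell)}\big)+\gamma h_i^{(r)}
\]
\STATE $\bar x^{(r+1)}\eqdef\frac1s\sum_{i\in\Omega^{(r)}}
\mathcal{C}_i^{(r)}\big(x_i^{(r,L^{(r)})}\big)$
\STATE $h_i^{(r+1)}\eqdef h_i^{(r)}+\frac\eta\gamma\,
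\mathcal{C}_i^{(r)}\big(\bar x^{(r+1)}-x_i^{(r,L^{(r)})}\big)$ if
$i\in\Omega^{(r)}$, and $h_i^{(r+1)}\eqdef h_i^{(r)}$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

Time is measured in local steps: to each $t\geq0$ corresponds the unique random
pair $(r,\ell)$ with
\begin{equation}\label{eq:clock}
t=L^{(0)}+\cdots+L^{(r-1)}+\ell,\qquad 0\leq\ell<L^{(r)}.
\end{equation}

\begin{theorem}[linear convergence; Theorem 1 of \cite{tamuna}]\label{theo1}
Let $p\in(0,1]$ and $\mathrm{Prob}(L^{(r)}=L)=(1-p)^{L-1}p$ for all $r\geq0$ and
$L\geq1$. Let $0<\gamma<2/\LL$ and $\eta=p\chi$, with
\begin{equation}\label{eq:chi}
0<\chi\leq\frac{n(s-1)}{s(n-1)}.
\end{equation}
For $t\geq0$ and $(r,\ell)$ as in \eqref{eq:clock}, set
$\bar x^t\eqdef\frac1s\sum_{i\in\Omega^{(r)}}
\mathcal{C}_i^{(r)}\big(x_i^{(r,\ell)}\big)$ and
\begin{equation*}
\overline\Psi^t\eqdef\frac n\gamma\sq{\bar x^t-x^\star}
+\frac{\gamma}{p^2\chi}\,\frac{n-1}{s-1}\sum_{i=1}^n\sq{h_i^{(r)}-h_i^\star}.
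\end{equation*}
Then, for all $t\geq0$,
\begin{equation}\label{eq:main}
\E\,\overline\Psi^t\leq\tau^t\,\overline\Psi^0+\frac{\gamma\sigma^2}{1-\tau},
\qquad
\tau\eqdef\max\Big((1-\gamma\mu)^2,\,(\gamma\LL-1)^2,\,
1-p^2\chi\frac{s-1}{n-1}\Big)<1 .
\end{equation}
If $\sigma=0$, then almost surely $\bar x^{(r)}\to x^\star$ and
$h_i^{(r)}\to h_i^\star$ for every $i\in[n]$, as $r\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{secA}. It derives from \eqref{eq:pyth} an
inequality for one randomly triggered communication, in which the functions play
no role. Since $L^{(r)}$ is geometric, this inequality applies after every local
step, and the contraction of the gradient step closes the recursion.

\begin{remark}[other samplings]
The proof only uses that each $S_k^{(r)}$ has size $s$, contains a given client
with probability $\frac sn$, and contains a given pair of clients with
probability $\frac{s(s-1)}{n(n-1)}$. Theorem~\ref{theo1} thus holds for every law
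of the cohort and mask with these properties.
\end{remark}

\subsection{Iteration and Communication Complexities}

Let $\sigma=0$. By \eqref{eq:main}, we have
$\E\,\overline\Psi^T\leq\epsilon\,\overline\Psi^0$ after
$T=\lceil(1-\tau)^{-1}\log\epsilon^{-1}\rceil$ local steps. As in
\cite{compscaff,tamuna}, we now take a template with at most $\lceil sd/c\rceil$
ones per column; placing the ones cyclically, row after row, gives such a
template. A round then costs at most $\lceil sd/c\rceil+\alpha d$.

We give $\gamma=\Theta(1/\LL)$ its usual meaning that $\gamma\LL$ stays away from
both $0$ and $2$, since gradient descent itself stalls at these endpoints. In
fact we only use $\min(\gamma\mu,2-\gamma\LL)^{-1}=\OO(\kappa)$, which also covers
$\gamma=2/(\LL+\mu)$.

\begin{theorem}[double acceleration; Theorem 3 of \cite{tamuna}]\label{theo2}
In Theorem~\ref{theo1}, take $\sigma=0$, $\gamma=\Theta(1/\LL)$,
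$\chi=\Theta(1)$, and
\begin{equation*}
s=\max\Big(2,\Big\lfloor\frac cd\Big\rfloor,\lfloor\alpha c\rfloor\Big),\qquad
p=\min\Big(\Theta\Big(\sqrt{\frac{n}{s\kappa}}\Big),1\Big).
\end{equation*}
Then \algno has TotalCom complexity
\begin{equation}\label{eq:total}
\OO\!\left(\left(\sqrt d\sqrt\kappa\sqrt{\frac nc}
+d\sqrt\kappa\,\frac{\sqrt n}{c}+d\,\frac nc
+\sqrt\alpha\,d\sqrt\kappa\sqrt{\frac nc}\right)\log\epsilon^{-1}\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{secB}.

\section{Conclusion}

A communication step of \algno splits the transmitted values into their average,
which becomes the model, and their residuals, which update the control variates.
Because this splitting is orthogonal, CC and PP can be analyzed without
evaluating any variance. The guarantees of \citet{tamuna} for strongly convex
problems then follow in the same two stages as those of \algn{Scaffnew}, with no
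loss in the constants.

\begin{thebibliography}{10}

\bibitem[Boyd et~al.(2006)]{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah.
Randomized gossip algorithms.
\emph{IEEE Trans. Inf. Theory}, 52(6):2508--2530, 2006.

\bibitem[Condat et~al.(2023)]{tamuna}
L.~Condat, I.~Agarsk\'y, G.~Malinovsky, and P.~Richt\'arik.
TAMUNA: Doubly accelerated distributed optimization under partial participation.
arXiv:2302.09832, 2023; revised May 2026.

\bibitem[Condat et~al.(2022)]{compscaff}
L.~Condat, I.~Agarsk\'y, and P.~Richt\'arik.
CompressedScaffnew: The first theoretical double acceleration of communication
from local training and compression in distributed optimization.
\emph{Optimization}, 2026. arXiv:2210.13277.

\bibitem[Condat et~al.(2025)]{locodl}
L.~Condat, A.~Maranjyan, and P.~Richt\'arik.
LoCoDL: Communication-efficient distributed learning with local training and
compression. In \emph{Proc. of ICLR}, 2025.

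\bibitem[Condat et~al.(2026)]{bicolor}
L.~Condat, A.~Maranjyan, and P.~Richt\'arik.
BiCoLoR: Communication-efficient optimization with bidirectional compression and
local training. arXiv:2601.12400, 2026.

\bibitem[Condat and Richt\'arik(2022)]{murana}
L.~Condat and P.~Richt\'arik.
MURANA: A generic framework for stochastic variance-reduced optimization.
In \emph{Proc. of MSML}, 2022.

\bibitem[Condat and Richt\'arik(2023)]{randprox}
L.~Condat and P.~Richt\'arik.
RandProx: Primal--dual optimization algorithms with randomized proximal updates.
In \emph{Proc. of ICLR}, 2023. arXiv:2207.12891.

\bibitem[Loizou and Richt\'arik(2016)]{loizou}
N.~Loizou and P.~Richt\'arik.
A new perspective on randomized gossip algorithms. arXiv:1610.04714, 2016.

\bibitem[Mishchenko et~al.(2022)]{proxskip}
K.~Mishchenko, G.~Malinovsky, S.~Stich, and P.~Richt\'arik.
ProxSkip: Yes! Local gradient steps provably lead to communication acceleration!
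Finally! In \emph{Proc. of ICML}, 2022. arXiv:2202.09357.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\end{thebibliography}

\clearpage
\appendix
\noindent{\huge\textbf{Appendix}}

\section{Proof of Theorem~\ref{theo1}}\label{secA}

A bold letter denotes a family such as $\bz=(z_i)_{i=1}^n$ of vectors of $\R^d$,
with $\sq{\bz}=\sum_i\sq{z_i}$. Set
\begin{equation*}
\beta\eqdef\frac{s-1}{n-1},\qquad\rho\eqdef p^2\chi\beta .
\end{equation*}
Let $S_1,\ldots,S_d$ be uniformly random $s$-subsets of $[n]$, with arbitrary
dependence. Define the average $m=m(\bz)\in\R^d$ and the residual $\bv=\bv(\bz)$
by
\begin{equation*}
m_k\eqdef\frac1s\sum_{i\in S_k}z_{i,k},\qquad
v_{i,k}\eqdef\mathbf{1}_{i\in S_k}\,(z_{i,k}-m_k),
\end{equation*}
and note that $\sum_i v_i=0$. We check in Section~\ref{secA1} that, for fixed
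$\bz$ and $\bu$ with $\sum_i u_i=0$,
\begin{align}
n\,\E\sq{m}&=\sq{\bz}-\frac ns\,\E\sq{\bv},\label{eq:P}\\
\E\langle\bu,\bv\rangle&=\beta\,\langle\bu,\bz\rangle .\label{eq:M}
\end{align}

\begin{lemma}[one step]\label{lem:step}
Fix $\bz$ and $\bu$ with $\sum_i u_i=0$. Using a coin independent of
$(S_k)_{k=1}^d$, set
\begin{equation*}
(\be^+,\bu^+)\eqdef
\begin{cases}
\big((m,\ldots,m),\ \bu-p\chi\bv\big)&\text{with probability }p,\\
(\bz,\bu)&\text{with probability }1-p.
\end{cases}
\end{equation*}
If \eqref{eq:chi} holds, then
\begin{equation*}
\E\Big[\sq{\be^+}+\frac1\rho\sq{\bu^+}\Big]
\leq\sq{\bz-\bu}+\frac{1-\rho}{\rho}\sq{\bu}.
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{eq:P}, and by expanding $\sq{\bu-p\chi\bv}$ and using \eqref{eq:M},
\begin{align*}
\E\sq{\be^+}&=\sq{\bz}-p\,\frac ns\,\E\sq{\bv},\\
\frac1\rho\,\E\sq{\bu^+}
&=\frac1\rho\sq{\bu}-2\langle\bu,\bz\rangle+p\,\frac\chi\beta\,\E\sq{\bv}.
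\end{align*}
Add the two lines. Condition \eqref{eq:chi} says that $\chi/\beta\leq n/s$, so
the terms in $\E\sq{\bv}$ can be dropped. Finally,
$\sq{\bz}-2\langle\bu,\bz\rangle=\sq{\bz-\bu}-\sq{\bu}$.
\end{proof}

\subsection{The Random Variables $m$ and $\bv$}\label{secA1}

Both \eqref{eq:P} and \eqref{eq:M} are sums over the coordinates, so we may take
$d=1$ and write $S=S_1$. Each $i$ belongs to $S$ with probability $s/n$. Taking
the expectation of \eqref{eq:pyth} and multiplying by $n/s$ therefore gives
\eqref{eq:P}. Two distinct clients both belong to $S$ with probability
$s\beta/n$, so
\begin{equation*}
\E\, v_i=\E\bigg[\frac1s\sum_{j\neq i}\mathbf{1}_{\{i,j\}\subset S}\,
(z_i-z_j)\bigg]=\beta z_i-\frac\beta n\sum_{j=1}^n z_j .
\end{equation*}
Multiplying by $u_i$ and summing over $i$ gives \eqref{eq:M}, because
$\sum_i u_i=0$.

\subsection{From Lemma~\ref{lem:step} to \algno}\label{secA2}

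\paragraph{The errors.}
For the analysis, define $x_i^{(r,\ell)}$ by step 4 of Algorithm~\ref{alg0} for
the idle clients too. Their iterates are never used, so the algorithm is
unchanged. For $t\geq0$ and $(r,\ell)$ as in \eqref{eq:clock}, let
\begin{equation*}
e_i^t\eqdef x_i^{(r,\ell)}-x^\star,\qquad
z_i^t\eqdef x_i^{(r,\ell+1)}-x^\star,\qquad
u_i^t\eqdef\gamma\big(h_i^{(r)}-h_i^\star\big),\qquad
V^t\eqdef\sq{\be^t}+\frac1\rho\sq{\bu^t}.
\end{equation*}
By steps 4--6, the passage from $(\bz^t,\bu^t)$ to $(\be^{t+1},\bu^{t+1})$ is the
map of Lemma~\ref{lem:step} with the sets $S_k^{(r)}$, the first case occurring
when $L^{(r)}=\ell+1$. In particular, $\sum_i u_i^t=0$ for all $t$, by induction.

Let $\F^t$ be generated by $(r,\ell)$, the draws of the earlier rounds, and
$\xi^{(r,0)},\ldots,\xi^{(r,\ell-1)}$. It determines $\be^t$ and $\bu^t$. By
\eqref{eq:clock}, all it reveals about the other draws of round $r$ is that
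$L^{(r)}>\ell$. Hence, given $\F^t$, the sample $\xi^{(r,\ell)}$, the family
$(S_k^{(r)})_{k=1}^d$ and the event $\{L^{(r)}=\ell+1\}$ are independent. The
first two keep their laws, and the event has probability $p$ because $L^{(r)}$ is
geometric. So Lemma~\ref{lem:step} applies conditionally on $\F^t$ and
$\xi^{(r,\ell)}$, which together determine $\bz^t$.

\paragraph{The recursion.}
The map $\mathrm{Id}-\gamma\nabla f_i$ is Lipschitz with constant
$\zeta\eqdef\max(1-\gamma\mu,\gamma\LL-1)\in[0,1)$.\footnote{This is classical.
With $a=x-y$ and $b=\nabla f_i(x)-\nabla f_i(y)$, Theorem~2.1.12 of
\cite{nesterov} states that $\sq{b}+\mu\LL\sq{a}\leq(\LL+\mu)\langle a,b\rangle$,
that is, $\|b-\frac{\LL+\mu}2a\|\leq\frac{\LL-\mu}2\|a\|$. Hence
$\|a-\gamma b\|\leq\big(|1-\gamma\frac{\LL+\mu}2|+\gamma\frac{\LL-\mu}2\big)\|a\|
=\zeta\|a\|$.}
Note that $\tau=\max(\zeta^2,1-\rho)<1$. By step 4,
\begin{equation*}
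z_i^t-u_i^t=\Big(x_i^{(r,\ell)}-\gamma\,
G_i\big(x_i^{(r,\ell)},\xi^{(r,\ell)}\big)\Big)
-\Big(x^\star-\gamma\nabla f_i(x^\star)\Big).
\end{equation*}
By \eqref{eq:oracle}, given $\F^t$, this vector has a mean of norm at most
$\zeta\|e_i^t\|$ and a variance at most $\gamma^2\sigma_i^2$.
Lemma~\ref{lem:step} thus gives
\begin{equation*}
\E\big[V^{t+1}\mid\F^t\big]
\leq\zeta^2\sq{\be^t}+\gamma^2\sigma^2+\frac{1-\rho}\rho\sq{\bu^t}
\leq\tau V^t+\gamma^2\sigma^2,
\end{equation*}
and therefore
\begin{equation}\label{eq:V}
\E\,V^t\leq\tau^tV^0+\frac{\gamma^2\sigma^2}{1-\tau}.
\end{equation}

\paragraph{The server model.}
With the sets $S_k^{(r)}$, we have $\bar x^t-x^\star=m(\be^t)$, so that
\begin{equation*}
\gamma\overline\Psi^t=n\sq{m(\be^t)}+\frac1\rho\sq{\bu^t}.
\end{equation*}
Applying \eqref{eq:P} to $\be^t$, given $\F^t$, and dropping its last term yields
$\gamma\,\E\,\overline\Psi^t\leq\E\,V^t$. Moreover
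$\gamma\overline\Psi^0=V^0$, since all the $e_i^0$ are equal. Thus \eqref{eq:V}
implies \eqref{eq:main}.

If $\sigma=0$, then $\E\sum_t V^t<\infty$ by \eqref{eq:V}, so $V^t\to0$ almost
surely. At the time $t\geq r$ when round $r$ starts,
$V^t=n\|\bar x^{(r)}-x^\star\|^2+\frac{\gamma^2}\rho\sum_i\|h_i^{(r)}-h_i^\star\|^2$,
which proves the last claim.\qed

\section{Proof of Theorem~\ref{theo2}}\label{secB}

We have $1-\tau\geq\min(1-\zeta,\rho)=\min(\gamma\mu,\,2-\gamma\LL,\,\rho)$ and
$\beta\geq\frac{s}{2n}$. So
$T=\OO\big((\kappa+\frac n{sp^2})\log\epsilon^{-1}\big)$ local steps suffice. Each
of them ends a round with probability $p$, and one more communication forms
$\bar x^T$. By the choice of $p$, the expected number of rounds is at most
\begin{equation*}
pT+1=\OO\Big(\Big(\sqrt{\frac{n\kappa}s}+\frac ns\Big)\log\epsilon^{-1}\Big).
\end{equation*}
Let $M\eqdef\max(2,c/d,\alpha c)\in[2,c]$, so that $s=\lfloor M\rfloor$ and
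$s\leq M\leq2s$. Each of $sd/c$, $1$ and $\alpha d$ is at most $Md/c$, so a round
costs at most $6sd/c$. The TotalCom complexity is therefore
\begin{equation*}
\OO\Big(\frac dc\big(\sqrt{n\kappa s}+n\big)\log\epsilon^{-1}\Big),
\end{equation*}
and \eqref{eq:total} follows from
$\sqrt s\leq\sqrt2+\sqrt{c/d}+\sqrt{\alpha c}$.\qed

\end{document}
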